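\documentclass{article}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\dn}{\floor{(4n+1)/3}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Complete EFX Allocations with $1$-out-of-$\dn$\\ Maximin Shares for Ordered Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of indivisible goods among $n$ agents with additive valuations. An instance is \emph{ordered} if the agents share a ranking of the goods. For such instances, Akrami and Reichert obtained complete allocations that are EFX and $1$-out-of-$\ceil{3n/2}$ MMS. They also reached the asymptotically stronger $1$-out-of-$4\ceil{n/3}$ MMS guarantee, at the price of relaxing EFX to EF1.

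We show that this relaxation is unnecessary. With $d=\dn$, we prove that (i) every ordered instance has a complete allocation that is EFX and $1$-out-of-$d$ MMS; (ii) for rational values, such an allocation can be found in polynomial time; and (iii) every additive instance, ordered or not, has a complete allocation that is \emph{epistemic} EFX and $1$-out-of-$d$ MMS. The first result implies both of the earlier theorems, and its value of $d$ is optimal for three and for four agents.
\end{abstract}

\section{Introduction}

In discrete fair division, a set $M$ of $m$ indivisible goods has to be distributed among a set $N$ of $n$ agents, whose valuations $v_i:2^M\to\mathbb R_{\ge0}$ we take to be additive. An agent can judge the outcome in two ways. She can measure her bundle against a benchmark computed from her own valuation, or against the bundles of the others. The first comparison leads to \emph{share-based} notions of fairness and the second to \emph{envy-based} notions. This paper concerns allocations that pass both tests.

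Our benchmark is the \emph{$1$-out-of-$d$ maximin share} (MMS) $\mu_i^d$, which goes back to Budish \cite{Bud}. It is the largest value $x$ such that $M$ can be split into $d$ bundles, each worth at least $x$ to agent $i$. For $d=n\ge3$, it may be impossible to give every agent her share \cite{KPW}, so one asks how small $d>n$ can be. Successive works obtained $d=2n-2$ \cite{AS}, $d=\floor{3n/2}$ \cite{HSS} and $d=4\ceil{n/3}$ \cite{AGST}. More recently, Schwerdtfeger \cite{Sch} proved that $d=5$ suffices for four agents, and Feige and Grinberg \cite{FG} proved that $d=n+O(\log^2n)$ suffices in general. These results place no restriction on envy.

An allocation is \emph{envy-free up to any good} (EFX) if the envy of one agent for another disappears upon deleting an arbitrary good from the envied bundle \cite{CKMPSW}. It is \emph{envy-free up to one good} (EF1) if deleting a suitable good is enough \cite{LMMS,Bud}. Complete EF1 allocations always exist. Complete EFX allocations are known to exist for \emph{ordered} instances, in which all agents rank the goods in the same way \cite{PR,BK}.

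Akrami and Reichert \cite{AR} were the first to combine ordinal MMS guarantees with these notions. For ordered instances, they proved the existence of complete allocations that are EFX and $1$-out-of-$\ceil{3n/2}$ MMS, and of complete allocations that are EF1 and $1$-out-of-$4\ceil{n/3}$ MMS. When the agents agree only on the set of the $n$ best goods, they obtained $d=\ceil{3n/2}$ with partial EFX or complete EF1 allocations. Hosseini and Pathak \cite{HP} later combined EF1 with $d=\floor{\varphi n}$ for all additive instances, where $\varphi$ is the golden ratio. As far as we know, $\ceil{3n/2}$ has remained the best bound for complete EFX allocations of ordered instances.

\subsection{Our Results}

Our main theorem lowers the leading constant for complete EFX allocations from $3/2$ to $4/3$.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Every ordered instance with $n$ agents and additive valuations has a complete allocation that is both EFX and $1$-out-of-$\dn$ MMS.
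\end{restatable}

We have $\dn\le\ceil{3n/2}$ for all $n$, with strict inequality for $n\ge3$. We also have $\dn\le4\ceil{n/3}$, with strict inequality unless $3$ divides $n$. Hence Theorem~\ref{thm:main} strengthens both theorems of \cite{AR} on ordered instances; see Table~\ref{tab}. For $n\in\{3,4\}$ it gives $d=n+1$. This is optimal, since the counterexamples for $d=n$ in \cite{KPW} can be made ordered by the reduction of \cite{BL}.

\begin{table}[ht]
\centering
\begin{tabular}{lll|ccccccc}
 & Envy notion & $d$ & $n=3$ & $4$ & $5$ & $6$ & $7$ & $8$ & $100$\\ \hline
\cite[Theorem 1]{AR} & EFX & $\ceil{3n/2}$ & 5 & 6 & 8 & 9 & 11 & 12 & 150\\
\cite[Theorem 3]{AR} & EF1 & $4\ceil{n/3}$ & 4 & 8 & 8 & 8 & 12 & 12 & 136\\
Theorem~\ref{thm:main} & EFX & $\dn$ & 4 & 5 & 7 & 8 & 9 & 11 & 133
\end{tabular}
\caption{Guarantees for complete allocations of ordered instances. Smaller $d$ is stronger.}\label{tab}
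\end{table}

Maximin shares are NP-hard to compute. Our analysis provides thresholds that are easy to find and can be used in their place, with no loss in $d$.

\begin{restatable}{theorem}{thmPoly}\label{thm:poly}
Given an ordered instance with rational additive valuations, a complete allocation that is both EFX and $1$-out-of-$\dn$ MMS can be computed in polynomial time.
\end{restatable}

Since these allocations are complete, the reduction of Caragiannis et al.\ \cite{CGRSV} applies to them. It removes the orderedness assumption and replaces EFX by \emph{epistemic} EFX (EEFX), in which each agent may rearrange the goods of the others before testing for envy.

\begin{restatable}{theorem}{thmGeneral}\label{thm:general}
Every instance with $n$ agents and additive valuations has a complete allocation that is both EEFX and $1$-out-of-$\dn$ MMS. For rational values, it can be computed in polynomial time.
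\end{restatable}

Even if envy is ignored, Theorem~\ref{thm:general} improves the bounds quoted above for some small $n$. For example, it gives $d=9$ instead of $d=10$ for seven agents. For large $n$, the share guarantee of \cite{FG} is of course much stronger.

\subsection{Technical Contribution}

The algorithms with $d=4\ceil{n/3}$ in \cite{AGST,AR} start from the bags $\{k,2n+1-k\}$, an initialization also used in \cite{GT}. These pairs can violate EFX, because an agent may prefer the single good $k$ to her final bundle. The EFX algorithm of \cite{AR} therefore leaves some of the best goods as singletons. However, the holder of a singleton may later abandon it for a better bag. By then the partner of that singleton may have been spent elsewhere.

Our first idea is to postpone the pairing and to \emph{take partners back}. All bags start as singletons, and a singleton receives its partner only when nobody wants it on its own. In the meantime, the partner may be used to fill another bag. We assign bags only through envy-free matchings \cite{AS}, and we let satisfied agents swap to better bags. As in the lone-divider algorithms of \cite{ARa,AR,HP}, every assigned bag is then below the threshold of every unsatisfied agent. A partner that is worth a third of some unsatisfied agent's threshold must therefore lie outside the assigned bags, and we can retrieve it. A smaller partner turns out not to be needed. Throughout, the bags contain a prefix of the ranking, which is what allows us to complete the allocation while keeping EFX.

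Our second idea is a short analysis of bag filling by weights. If an agent cannot be satisfied, we find weights under which every set that meets her threshold weighs at least $3$, every bag weighs at most $4$, and one bag weighs less than $3$. The weights come from a one-parameter family of staircase functions. These are truncated mixed-integer rounding functions \cite{NW}, and they play the role that dual feasible functions play in packing \cite{FS}. Our contribution is the choice of the parameter in Lemma~\ref{lem:bags}. This lemma replaces the normalization and the case analysis of \cite{AGST,AR}. It also covers bags that never receive their partner, and it gives the better rounding of $4n/3$.

\subsection{Further Related Work}

Multiplicative approximations of MMS have been combined with envy-based guarantees in \cite{AMN,ARa}, and the residual maximin share gives a general framework for such results \cite{AFMMR}. For ordered instances, envy-cycle elimination yields a complete EFX allocation that is $2/3$-MMS \cite{BK} and gives a $4/5$-approximation of pairwise MMS \cite{FFNP}. For bivalued valuations, EFX is compatible with $1$-out-of-$\ceil{(7n-1)/6}$ MMS \cite{HP}. Weighting arguments appear in the proof of that result, and in Qin's analysis of the multiplicative MMS guarantee implied by EFX \cite{Qin}.

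\section{Definitions and Notation}\label{sec:def}

We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. An instance consists of agents $N=[n]$, goods $M=[m]$ and values $v_i(g)\ge0$, with $v_i(S)=\sum_{g\in S}v_i(g)$. An \emph{allocation} is a tuple $A=(A_1,\dots,A_n)$ of disjoint subsets of $M$. It is \emph{complete} if their union is $M$.

\begin{definition}
Let $\mu_i^d=\max\min_{j\in[d]}v_i(P_j)$, where the maximum ranges over all partitions $(P_1,\dots,P_d)$ of $M$ into possibly empty sets. An allocation $A$ is \emph{$1$-out-of-$d$ MMS} if $v_i(A_i)\ge\mu_i^d$ for every $i\in N$.
\end{definition}

\begin{definition}
Agent $i$ is \emph{EFX-satisfied} by $A$ if $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for all $j\in N$ and $g\in A_j$. An allocation is \emph{EFX} if all agents are EFX-satisfied by it. A complete allocation $A$ is \emph{EEFX} if every agent $i$ is EFX-satisfied by some complete allocation in which her bundle is $A_i$.
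\end{definition}

The deleted good may have value zero, so this is the strong form of EFX.

\begin{definition}
An instance is \emph{ordered} if the goods can be numbered so that $v_i(1)\ge\dots\ge v_i(m)$ for every $i\in N$.
\end{definition}

For ordered instances we always use such a numbering, which can be found by sorting the goods by $\sum_i v_i(g)$. For a nonempty set $B$ of goods, let $B^-=B\setminus\{\max B\}$. The good $\max B$ is a least valuable good of $B$ for everyone. Thus $A$ is EFX if and only if $v_i(A_i)\ge v_i(A_j^-)$ for every agent $i$ and every nonempty $A_j$.

\begin{definition}
In a bipartite graph between agents and bags, a matching is \emph{envy-free} if no unmatched agent is adjacent to a matched bag.
\end{definition}

We use two known tools. Their proofs are recalled in Appendix~\ref{app}.

\begin{restatable}[\cite{AS,ARa}]{lemma}{lemMatch}\label{lem:match}
Consider a bipartite graph with $r\ge1$ agents and $r$ bags, in which every bag has a neighbor. A nonempty envy-free matching exists and can be found in polynomial time.
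\end{restatable}

\begin{restatable}[\cite{PR,BK,AR}]{lemma}{lemComplete}\label{lem:complete}
Let $A$ be an EFX allocation of an ordered instance with $\bigcup_iA_i=[t]$ for some $t\le m$. There is a complete EFX allocation $A'$ with $v_i(A'_i)\ge v_i(A_i)$ for all $i$. For rational values, it can be found in polynomial time.
\end{restatable}

In Sections~\ref{sec:main} and~\ref{sec:poly} we assume that $m\ge2n$. This can be arranged by appending goods that everyone values at zero. Doing so changes no share, and deleting these goods at the end preserves completeness, EFX and all values. From now on,
\[
d=\dn=\ceil{(4n-1)/3},\qquad\text{so that}\qquad 3d\ge4n-1 .
\]

\section{\boldmath $1$-out-of-$\dn$ MMS Together with EFX for Ordered Instances}\label{sec:main}

This section proves Theorem~\ref{thm:main}. We first develop certificates showing that a threshold exceeds $\mu_i^d$. We then give an algorithm that either meets the thresholds of all agents with an EFX allocation of a prefix of the goods, or produces such a certificate.

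\subsection{Working with Weights}

For $f\in[1/3,1/2)$, put $\gamma=1-2f$, so that $0<\gamma\le f$. For $x\ge0$, define
\[
w_f(x)=\min\left\{3,\ \min_{q\in\{0,1,2\}}\Bigl(q+\frac{(x-qf)^+}{\gamma}\Bigr)\right\}.
\]
The choices $q=1$, $q=2$ and $q=0$ give, respectively,
\begin{equation}\label{eq:basic}
w_f(x)\le1\ \text{ for }x\le f,\qquad w_f(x)\le2\ \text{ for }x\le2f,\qquad w_{1/3}(x)\le3x\ \text{ for all }x.
\end{equation}

\begin{lemma}\label{lem:cover}
Let $f\in[1/3,1/2)$. If $x_1,\dots,x_\ell\ge0$ and $\sum_jx_j\ge1$, then $\sum_jw_f(x_j)\ge3$.
\end{lemma}
\begin{proof}
We may assume that $w_f(x_j)<3$ for all $j$. Then $w_f(x_j)=q_j+(x_j-q_jf)^+/\gamma$ for some $q_j\in\{0,1,2\}$. Let $q=\sum_jq_j$. If $q\ge3$, we are done. Otherwise, using $1=2f+\gamma$ and $f\ge\gamma$, we get
\[
\sum_jw_f(x_j)\ge q+\frac{1-qf}{\gamma}=q+1+(2-q)\frac f\gamma\ge3.\qedhere
\]
\end{proof}

\begin{definition}\label{def:refuted}
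For an agent $i$ and a number $\tau>0$, let
\[
F_i(\tau)=\Bigl(\Bigl\{\frac13\Bigr\}\cup\Bigl\{\frac{v_i(g)}{\tau},\ \frac{v_i(g)}{2\tau}:g\in M\Bigr\}\Bigr)\cap\Bigl[\frac13,\frac12\Bigr).
\]
We call $\tau$ \emph{refuted} for $i$ if $\sum_{g\in M}w_f(v_i(g)/\tau)<4n-1$ for some $f\in F_i(\tau)$. The number $0$ is not refuted.
\end{definition}

\begin{lemma}\label{lem:refuted}
If $\tau$ is refuted for $i$, then $\tau>\mu_i^d$.
\end{lemma}
\begin{proof}
If $0<\tau\le\mu_i^d$, then $M$ splits into $d$ sets of value at least $\tau$. Applying Lemma~\ref{lem:cover} to each of them gives $\sum_gw_f(v_i(g)/\tau)\ge3d\ge4n-1$ for every $f\in[1/3,1/2)$.
\end{proof}

The next lemma bounds the total weight of the bags left by an unsuccessful bag-filling process. It involves a single valuation, with the threshold scaled to $1$.

\begin{lemma}\label{lem:bags}
Let $v$ be an additive valuation and let $D_1,\dots,D_r$ be disjoint sets of goods. Suppose that each $D_k$ consists of a \emph{core} and a possibly empty set of \emph{fillers}. The core is either two goods with values $a_k\ge b_k$, or one good with value $a_k$, in which case we put $b_k=0$. Assume that:
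\begin{enumerate}
\item[(a)] $a_1\ge\dots\ge a_r$ and $b_1\le\dots\le b_r$;
\item[(b)] every filler has value at most $\max\{1/3,b_1\}$;
\item[(c)] if $D_k$ has fillers, then $v(D_k\setminus\{g\})<1$ for some filler $g\in D_k$;
\item[(d)] $v(D_k)<1$ for at least one $k$.
\end{enumerate}
Then there is an index $p$ such that $f=\max\{1/3,a_p/2,b_p\}$ is less than $1/2$ and
\[
\sum_{k=1}^r\sum_{g\in D_k}w_f(v(g))<4r-1 .
\]
\end{lemma}
\begin{proof}
Call $k$ \emph{light} if $a_k+b_k<1$. By (d), a light index exists. For light $k$, let
\[
f_k=\max\{1/3,\ a_k/2,\ b_k\}.
\]
Since $a_k<1$ and $2b_k\le a_k+b_k<1$, we have $f_k<1/2$. Choose a light index $p$ that minimizes $f_p$, and put $f=f_p$ and $\gamma=1-2f$. The \emph{weight} of a set $S$ is $W(S)=\sum_{g\in S}w_f(v(g))$. We prove three bounds.

\emph{Every filler weighs at most $1$.} By (a) and (b), its value is at most $\max\{1/3,b_p\}\le f$, so \eqref{eq:basic} applies.

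\emph{Every core weighs at most $4$.} If $k\le p$, then $b_k\le b_p\le f$, and the core of $D_k$ weighs at most $3+1$. If $k>p$, then $b_k\le a_k\le a_p\le2f$, and it weighs at most $2+2$.

\emph{If $S$ contains the core of some $D_k$ and $v(S)<1$, then $W(S)<3$.} Here $k$ is light, so $f\le f_k$. Hence $f=1/3$, or $a_k\ge2f$, or $b_k\ge f$. If $f=1/3$, then $W(S)\le3v(S)<3$ by \eqref{eq:basic}. If $a_k\ge2f$, we take $q=2$ in the definition of $w_f$ for the first core good, and $q=0$ for the other goods of $S$. If $b_k\ge f$, the core has two goods of value at least $f$. We then take $q=1$ for both, and $q=0$ for the other goods of $S$. In each of the last two cases,
\[
W(S)\le2+\frac{v(S)-2f}{\gamma}<2+\frac{1-2f}{\gamma}=3 .
\]

Now a set $D_k$ without fillers is a core and weighs at most $4$. By (c), a set $D_k$ with fillers weighs less than $3+1$. The set given by (d) weighs less than $3$. The total is therefore less than $4(r-1)+3=4r-1$.
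\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg} receives a threshold $\tau_i\ge0$ for each agent. Agent $i$ \emph{accepts} a set $S$ if $S\ne\emptyset$ and $v_i(S)\ge\tau_i$, and she \emph{rejects} it otherwise. If she rejects $S$, then $v_i(S)\le\tau_i$, with strict inequality for $S\neq\emptyset$, and she also rejects every subset of $S$.

The algorithm maintains $n$ bags $B_1,\dots,B_n$ and a set $U$ of \emph{waiting} agents, who hold nothing. The other agents are \emph{settled}. Each settled agent $a$ holds a bag of her own, denoted by $A_a$. The $|U|$ bags that nobody holds are \emph{free}. There are also two counters: the bags together contain the goods $[t]$, and $B_1,\dots,B_s$ are the bags that have not yet gone through a Pair step.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{An ordered instance with $m\ge2n$, and thresholds $\tau_1,\dots,\tau_n\ge0$}
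\Output{An EFX allocation of a prefix of $M$ that meets all thresholds, or \textsc{Fail}}
$B_k\gets\{k\}$ for all $k\in[n]$,\quad $s\gets n$,\quad $t\gets n$,\quad $U\gets N$\;
\While{$U\ne\emptyset$}{
  \uIf(\tcp*[f]{Match}){every free bag is accepted by some waiting agent}{
    Find a nonempty envy-free matching in the graph that joins each waiting agent to the free bags she accepts\;
    Give the matched agents their bags and remove them from $U$\;
  }
  \Else{
    Choose a free bag $B_k$ that all waiting agents reject\label{ln:choose}\;
    \uIf(\tcp*[f]{Swap}){$v_a(B_k)>v_a(A_a)$ for some settled agent $a$}{
      Agent $a$ releases her bag and takes $B_k$\;
    }
    \uElseIf(\tcp*[f]{Pair}){$k\le s$ and $v_i(2n+1-s)\ge\tau_i/3$ for some $i\in U$\label{ln:pair}}{
      If $B_s$ is held, its holder releases it and takes $B_k$\label{ln:exchange}\;
      $h\gets2n+1-s$\;
      If $h\le t$, remove $h$ from the bag containing it\;
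      $B_s\gets B_s\cup\{h\}$,\quad $t\gets\max\{t,h\}$,\quad $s\gets s-1$\;
    }
    \uElseIf(\tcp*[f]{Fill}){$t<m$}{
      $B_k\gets B_k\cup\{t+1\}$,\quad $t\gets t+1$\;
    }
    \Else{\Return \textsc{Fail}\;}
  }
}
\Return $(A_1,\dots,A_n)$\;
\caption{\textsc{DeferredPairing}}\label{alg}
\end{algorithm}

For the current value of $s$, define the \emph{core} of $B_j$ by
\[
C_j=\{j\}\quad\text{for }j\le s,\qquad\qquad C_j=\{j,2n+1-j\}\quad\text{for }j>s .
\]
The cores partition $[2n-s]$. The goods $g$ with $2n-s<g\le t$ are the \emph{fillers}.

\begin{lemma}\label{lem:inv}
The following statements hold after initialization and after every step of Algorithm~\ref{alg}.
\begin{enumerate}
\item[(I1)] We have $2n-s\le t\le m$, the bags partition $[t]$, and $C_j\subseteq B_j$ for all $j$.
\item[(I2)] Every settled agent $a$ satisfies $v_a(A_a)\ge\tau_a$, and $v_a(A_a)\ge v_a(B_j^-)$ for all $j$.
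\item[(I3)] Every waiting agent rejects all held bags and all the sets $B_1^-,\dots,B_n^-$.
\item[(I4)] If one of $B_1,\dots,B_s$ contains a filler, then $v_i(2n+1-s)<\tau_i/3$ for all $i\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Initially all bags are free singletons, and the four statements hold. We consider each kind of step in turn.

\textbf{Match.} The matching exists by Lemma~\ref{lem:match}. The bags and counters stay the same and $U$ shrinks, so (I1) and (I4) persist. A newly settled agent $a$ accepts her bag and, by (I3), rejects every $B_j^-$. Thus $v_a(A_a)\ge\tau_a\ge v_a(B_j^-)$, which gives (I2). Since the matching is envy-free, the agents who still wait reject the newly held bags. This gives (I3).

\textbf{Swap.} The bags, the counters and $U$ stay the same. One settled agent gains value, and the bag that she takes is rejected by all waiting agents. So all four statements persist.

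Before a Pair step or a Fill step, the bag chosen in Line~\ref{ln:choose} has the following property:
\begin{equation}\label{eq:unwanted}
\text{all waiting agents reject }B_k,\quad\text{and}\quad v_a(B_k)\le v_a(A_a)\text{ for all settled agents }a.
\end{equation}

\textbf{Pair.} Here $s$ and $t$ denote the counters before the step. Let $h=2n+1-s$, and let $i$ be a waiting agent with $v_i(h)\ge\tau_i/3$. By (I4), the bags $B_1,\dots,B_s$ are singletons. In particular, $B_k=\{k\}$ and $B_s=\{s\}$. As $k\le s$, the exchange in Line~\ref{ln:exchange} lowers nobody's value, and by \eqref{eq:unwanted} it preserves (I3). After that line, $B_s$ is free.

We have $h\le2n\le m$, and $h\le t+1$ by (I1). Suppose that $h\le t$. Then $h$ is a filler, so it lies in a bag $B_\ell$ with $\ell>s$. Both goods of $C_\ell$ precede $h$, and hence
\[
v_i(B_\ell)\ge3v_i(h)\ge\tau_i .
\]
By (I3), \emph{the bag $B_\ell$ is free}. Removing $h$ from it therefore lowers the value of no settled agent. Since $(B_\ell\setminus\{h\})^-\subseteq B_\ell^-$, the removal preserves (I2) and (I3).

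Once $h$ has been added to $B_s$, we have $B_s^-=\{s\}$. Everyone values this set at most as much as $\{k\}$, so \eqref{eq:unwanted} shows that (I2) and (I3) still hold. The bags now partition $[\max\{t,h\}]$, and the only core that changes becomes $\{s,h\}$. This gives (I1). Finally, $B_1,\dots,B_{s-1}$ are singletons, so (I4) holds.

\textbf{Fill.} Only the free bag $B_k$ changes, and the new set $B_k^-$ is the old bag $B_k$. Hence \eqref{eq:unwanted} gives (I2) and (I3), while (I1) is immediate. If $k>s$, then (I4) is unaffected. If $k\le s$, then its conclusion holds because the test in Line~\ref{ln:pair} was negative.
\end{proof}

\begin{lemma}\label{lem:term}
Algorithm~\ref{alg} stops after $O(n^2m)$ steps.
\end{lemma}
\begin{proof}
The quantities $|U|$ and $s$ never increase, and $t$ never decreases. So there are at most $n$ Match steps, $n$ Pair steps and $m$ Fill steps. During consecutive Swap steps the bags are fixed, and each agent can move to a strictly better bag at most $n-1$ times. Thus fewer than $n^2$ Swap steps occur in a row.
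\end{proof}

\begin{lemma}\label{lem:fail}
If Algorithm~\ref{alg} returns \textsc{Fail}, then $\tau_i$ is refuted for every agent $i$ who is waiting at that time.
\end{lemma}
\begin{proof}
At that time $t=m$, so the bags partition $M$. Fix $i\in U$, and let $B_k$ be the bag just chosen in Line~\ref{ln:choose}. Agent $i$ rejects this nonempty bag, so $\tau_i>0$. Put $v=v_i/\tau_i$, so that $v(B_k)<1$.

We will apply Lemma~\ref{lem:bags} with the cores $C_j$. Their values are $a_j=v(j)$ for all $j$, together with $b_j=0$ for $j\le s$ and $b_j=v(2n+1-j)$ for $j>s$. Orderedness gives $a_j\ge b_j$ and condition (a). If $B_j$ contains a filler, then $\max B_j$ is a filler, and $v(B_j^-)<1$ by (I3). This is condition (c). For the other two conditions we distinguish two cases.

\textbf{Case 1:} $s\ge1$ and $v(2n+1-s)<1/3$. Every filler is then worth less than $1/3$, which gives (b), and $B_k$ gives (d). Lemma~\ref{lem:bags}, applied to all $n$ bags, yields $f\in F_i(\tau_i)$ with $\sum_{g\in M}w_f(v(g))<4n-1$.

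\textbf{Case 2:} $s=0$, or $s\geq 1$ and $v(2n+1-s)\ge1/3$. By (I4), the bags $B_1,\dots,B_s$ are singletons. Since the test in Line~\ref{ln:pair} was negative, we have $k>s$. We apply Lemma~\ref{lem:bags} to $B_{s+1},\dots,B_n$. Every filler is worth at most $v(2n-s)=b_{s+1}$, which gives (b), and $B_k$ gives (d). The lemma yields a parameter $f\in F_i(\tau_i)$. Each of the $s$ omitted singletons weighs at most $3$, so
\[
\sum_{g\in M}w_f(v(g))<3s+4(n-s)-1\le4n-1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:all}
If no $\tau_i$ is refuted for its agent $i$, then Algorithm~\ref{alg}, followed by the completion of Lemma~\ref{lem:complete}, produces a complete EFX allocation $A$ with $v_i(A_i)\ge\tau_i$ for all $i$.
\end{lemma}
\begin{proof}
The algorithm can fail only while some agent is waiting. By Lemmas~\ref{lem:term} and~\ref{lem:fail}, it therefore ends with all agents settled and all bags held. By (I2), its output is EFX and meets all thresholds. By (I1), the allocated goods are exactly $[t]$, so Lemma~\ref{lem:complete} applies.
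\end{proof}

\thmMain*
\begin{proof}
Take $\tau_i=\mu_i^d$. By Lemma~\ref{lem:refuted}, none of these thresholds is refuted. Now apply Lemma~\ref{lem:all}.
\end{proof}

The next example shows that our analysis of Algorithm~\ref{alg} is tight. It is a limitation of this algorithm only, and is not a non-existence result.

\begin{example}\label{ex}
Let $n\ge2$ and $\varepsilon=1/(3n)$. All agents have the same valuation. There are $n-1$ goods of value $1-\varepsilon$, then $n+1$ goods of value $1/3$, and then $n-1$ goods of value $\varepsilon$. These goods contain $n-1+\floor{(n+1)/3}=d-1$ disjoint sets of value $1$, so $\mu_i^{d-1}\ge1$.

Run the algorithm with all thresholds equal to $1$. The first $2n$ goods are each worth at least $1/3$, so no singleton ever receives a filler. Since all singletons are rejected, a first Match step could occur only when $s=0$. But then $B_n$ is worth at most $2/3+(n-1)\varepsilon<1$. No Match step occurs, and the algorithm fails.
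\end{example}

\section{Computing the Allocation in Polynomial Time}\label{sec:poly}

Lemma~\ref{lem:all} works with any thresholds that are not refuted. Whether a threshold is refuted depends on one agent only, so we can search for each threshold separately.

\thmPoly*
\begin{proof}
Scale each valuation so that its values are integers. This increases the encoding length only polynomially. Fix an agent $i$. Since $|F_i(\tau)|\le2m+1$, we can test in polynomial time whether a given integer $\tau$ is refuted for $i$.

The number $0$ is not refuted. The number $T=v_i(M)+1$ is refuted, because \eqref{eq:basic} gives
\[
\sum_{g\in M}w_{1/3}(v_i(g)/T)\le\frac{3v_i(M)}{T}<3\le4n-1 .
\]
Starting from $[0,T]$, we bisect at integer points, always keeping a lower endpoint that is not refuted and an upper endpoint that is refuted. This does not require the test to be monotone in $\tau$. After $O(1+\log T)$ tests, we have an integer $\tau_i$ that is not refuted while $\tau_i+1$ is. By Lemma~\ref{lem:refuted}, $\mu_i^d<\tau_i+1$. As $\mu_i^d$ is an integer, it follows that $\tau_i\ge\mu_i^d$.

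Lemma~\ref{lem:all} with these thresholds gives the required allocation. The running time is polynomial by Lemmas~\ref{lem:match}, \ref{lem:complete} and~\ref{lem:term}.
\end{proof}

\begin{remark}
The same proofs give a guarantee in which $(4n-1)/3$ is not rounded. The \emph{AnyPrice share} of agent $i$ with entitlement $\beta$ \cite{BEF} is the minimum, over nonnegative prices that sum to $1$, of the value of her best set of price at most $\beta$. Suppose that $\tau$ is refuted for $i$. Raise the weights in Definition~\ref{def:refuted} by equal positive amounts until they sum to $4n-1$, and divide them by $4n-1$. By Lemma~\ref{lem:cover}, every set of value at least $\tau$ now has price greater than $3/(4n-1)$. Hence Lemma~\ref{lem:refuted} holds with $\mu_i^d$ replaced by the AnyPrice share with entitlement $3/(4n-1)$. This share is the value of a set of goods, so it is an integer for integer valuations. Theorems~\ref{thm:main} and~\ref{thm:poly} therefore hold for it as well.
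\end{remark}

\section{\boldmath $1$-out-of-$\dn$ MMS Together with EEFX for General Instances}

We now drop the assumption that the instance is ordered. We use the picking-sequence reduction of \cite{BL,BK}, which turns complete EFX allocations into EEFX allocations by an argument of \cite{CGRSV}. We include that argument in the proof.

\thmGeneral*
\begin{proof}
Let $v'_i(g)$ be the $g$-th largest value that agent $i$ assigns to a single good. The valuations $v'_i$ form an ordered instance with the same shares. Let $A'$ be an allocation of this instance as in Theorem~\ref{thm:main}, or as in Theorem~\ref{thm:poly} if the values are rational. Fix for each agent a strict ranking of the original goods that is consistent with her values. In rounds $g=1,\dots,m$, the agent $j$ with $g\in A'_j$ takes her highest-ranked remaining good. This produces a complete allocation $A$ in polynomial time.

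Fix an agent $i$ and number the original goods by her ranking, so that $v_i=v'_i$. If she picks in round $g$, she obtains a good in $[g]$. Therefore
\[
|A_i|=|A'_i|\qquad\text{and}\qquad|A_i\cap[g]|\ge|A'_i\cap[g]|\quad\text{for all }g\in[m].
\]
This implies $v_i(A_i)\ge v_i(A'_i)\ge\mu_i^d$. Passing to complements, it also implies that the increasing bijection $\pi:M\setminus A'_i\to M\setminus A_i$ satisfies $\pi(g)\ge g$, and thus $v_i(\pi(g))\le v_i(g)$.

Define a complete allocation $Y$ by $Y_i=A_i$ and $Y_j=\pi(A'_j)$ for $j\ne i$. For $j\ne i$ and $g\in A'_j$, we have
\[
v_i(Y_j\setminus\{\pi(g)\})\le v_i(A'_j\setminus\{g\})\le v_i(A'_i)\le v_i(Y_i).
\]
So $i$ is EFX-satisfied by $Y$. As $i$ was arbitrary, $A$ is EEFX.
\end{proof}

\section{Conclusion}

For ordered additive instances, a complete EFX allocation can give every agent her $1$-out-of-$\dn$ maximin share, and it can be computed efficiently. For general additive instances, we obtain the same share with EEFX. We do not obtain EFX or EF1 there.

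We do not know whether the constant $4/3$ is optimal for complete EFX allocations of ordered instances. By Example~\ref{ex}, improving it would require a different algorithm. The main remaining question is whether such allocations can achieve $d=n+o(n)$, as is possible when envy is ignored \cite{FG}, or whether they need linearly many extra bundles.

\appendix
\section{Missing Proofs of Section~\ref{sec:def}}\label{app}

\lemMatch*
\begin{proof}
Compute a maximum matching. If it is perfect, it is envy-free. Otherwise, pick an unmatched bag $B$. Let $Y$ be the set of bags reachable from $B$ along alternating paths, including $B$ itself, and let $X$ be the set of their neighbors. Then $X\ne\emptyset$, because $B$ has a neighbor. Since there is no augmenting path, every agent of $X$ is matched, and her bag lies in $Y$. Restrict the matching to $X$. All neighbors of its bags belong to $X$, so it is envy-free.
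\end{proof}

\lemComplete*
\begin{proof}
We use envy-cycle elimination \cite{LMMS}. Draw an arc from $i$ to $j$ when $v_i(A_j)>v_i(A_i)$. As long as there is a directed cycle, give each agent on it the bundle of her successor. The collection of bundles stays the same and nobody loses value, so EFX is preserved. Each rotation lowers the number of arcs. After at most $n^2$ rotations the graph is acyclic, so some agent $j$ is envied by nobody.

If $t<m$, add the good $t+1$ to $A_j$. The new set $A_j^-$ is the old, unenvied bundle, so the allocation is still EFX. Repeating this until $t=m$ proves the lemma.
\end{proof}

\end{document}
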